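# Coded NEXT: In-Network Nonconvex Optimization at the Speed of Flooding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex composite optimization in $\mathbb R^m$ by $I$ labeled agents who broadcast over a time-varying digraph chosen by an adaptive adversary. Agents do not know who hears them, so column-stochastic weights are unavailable. We give a randomized method whose speed depends on the graphs only through the flooding time $D$, the time needed for every agent to reach every other.

For costs with bounded gradients, the method finds an $\varepsilon$-stationary point in $O(D(\delta\Delta/\varepsilon^2+\sqrt I))$ expected rounds. Here $\Delta$ is the initial gap, and $\delta$ bounds the curvature mismatch of the local costs and surrogates with the average cost. A broadcast contains two $m$-vectors and a header of $O(I\log^2I)$ words. For $\delta\Delta/\varepsilon^2\ge\sqrt I$ and large $m$, the bound is worst-case optimal up to a constant among zero-respecting methods, even those with unlimited messages. The tuning does not depend on the graphs, and convergence needs no bound on intercommunication intervals.

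The main tool is a coded protocol that computes exact sums in $O(D\log I)$ expected rounds with a header of $O(I^3)$ words. We prove that every linear scheme sending a bounded number of vectors per round needs $\Omega(D\log I)$ rounds when $D\ge3$. Gradient tracking avoids this logarithm.

**Keywords:** Distributed optimization, nonconvex optimization, gradient tracking, network coding, time-varying directed graphs.

## I. Introduction

Consider $I\ge2$ agents who wish to solve

$$
\min_{x\in\mathcal K}\ U(x)\triangleq F(x)+G(x),\qquad F\triangleq\frac1I\sum_{i=1}^If_i. \tag{1}
$$

Only agent $i$ knows the smooth, possibly nonconvex cost $f_i$. The convex regularizer $G$ and the closed convex set $\mathcal K\subseteq\mathbb R^m$ are public.

The NEXT algorithm of Di Lorenzo and Scutari [1] solves (1) on time-varying digraphs by combining local surrogates with a running estimate of $\nabla F$. Each agent sends two vectors per round. The analysis assumes doubly stochastic weights and strong connectivity over windows of $B$ rounds. As noted in [1], enforcing the column sums requires coordination among agents. A radio that broadcasts to unknown listeners cannot provide it.

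We ask how fast (1) can be solved by such *blind broadcasts*, still with two vectors per round. The obvious limit is the time $D$ that information needs to cross the network. We show that this limit can be attained.

**Related works.** Push-sum and push-pull methods [2]–[5] remove double stochasticity, but each agent must know its out-degree. The closest result to ours is that of Liang, Song and Yuan [6]. They obtain exact convergence with time-varying row-stochastic weights alone, using an auxiliary vector of length $I$. Their rate is $O(\log t/t)$ after $t$ rounds.

All these guarantees involve a mixing time. Under $B$-strong connectivity, one has $D\le(I-1)B$. The general mixing bounds are at least quadratic in $I$ for doubly stochastic weights [7], and exponential for push-sum [3]. The optimal rates of [8], [9] are also expressed through a mixing parameter. On a known static network one can aggregate along trees instead [10], [11], but this is unavailable when the links change unpredictably.

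In the dynamic networks of [12], network coding delivers all inputs to all agents in $O(I)$ rounds if the graph is always connected and packets are long enough [13]. When only the flooding time is bounded, collecting all inputs can take $\Omega(DI)$ rounds. Computing just their sum is difficult because a value may arrive along several routes and be counted more than once. See [14] for lower bounds with short messages, [15] for approximate sums, and [16] for impossibility results with deterministic anonymous agents.

**Contribution.** Under the assumptions of Section II, we prove the following.

1. Exact summation by linear blind broadcasts of two vectors per round has complexity $\Theta(D\log I)$ for $D\ge3$, when a header polynomial in $I$ is allowed (Theorems 1 and 5).
2. Problem (1) can be solved with $O(D)$ amortized rounds per iteration and a header nearly linear in $I$. Up to a start-up term, this matches the lower bound for zero-respecting methods (Theorem 3 and Proposition 4).
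3. The same algorithm converges whenever the links that recur infinitely often form a strongly connected graph (Theorem 2).

To our knowledge these results are new. The key fact is Lemma 7: a single flood of coded packets always leaves enough information in the network to merge a constant fraction of the summands.

Several ingredients are borrowed:

- random linear network coding [17], [13];
- greedy matching by repeated sampling [18], and synchronizers [19];
- nested and tree-based variance reduction [20], [21];
- gradient-corrected local subproblems [1], [22], [23].

Proposition 4 is a known type of bound [24]–[26], included as a benchmark.

Section II develops the method. Section III gives the lower bounds, Section IV gives examples, and Section V concludes. All proofs are in the Appendix.

## II. A Coded In-Network Optimization Technique

**Assumption A [On Problem (1)].**

- (A1) $\mathcal K$ is nonempty, closed and convex, and $G:\mathbb R^m\to\mathbb R$ is convex.
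- (A2) Each $f_i$ is $C^1$ near $\mathcal K$, and $\nabla(f_i-F)$ is $\delta$-Lipschitz on $\mathcal K$, with $\delta>0$.
- (A3) $\|\nabla f_i\|\le\Gamma$ on $\mathcal K$.
- (A4) The common initial point $x[0]\in\mathcal K$ satisfies $U(x[0])-\inf_{\mathcal K}U\le\Delta<\infty$.

Agents know $I$, $\delta$, $\Gamma$ and their own labels in $\mathcal V=\{1,\dots,I\}$. They have private random bits. The constant $\Gamma$ affects only the word length. We measure stationarity by

$$
J(x)\triangleq\operatorname{dist}\big(0,\nabla F(x)+\partial G(x)+N_{\mathcal K}(x)\big).
$$

A random point $\hat x$ is *$\varepsilon$-stationary* if $\mathbb EJ(\hat x)^2\le\varepsilon^2$.

**On the network.** In round $t=0,1,\dots$, every agent prepares one message. An adversary, who sees the entire past and these messages, then chooses an edge set $\mathcal E[t]$. Agent $j$ receives the message of agent $i$ if $(i,j)\in\mathcal E[t]$. There are no acknowledgments.

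An interval of rounds is *flooding* if every agent has a path to every other whose edges occur at strictly increasing times within the interval.

**Assumption B [On connectivity].**

- (B1) Every round is the start of some finite flooding interval.
- (B2) Every block $[jD,(j+1)D)$, $j\ge0$, is flooding.

Condition B1 says that the recurring edges form a strongly connected graph. The stronger condition B2 is used only to count rounds.

### A. Development of the method

**Step 1 (phases).** The computation is divided into phases, and all agents join phase 1 at time zero. On joining a phase, agent $a$ sets $H_a=\{a\}$. It attaches $H_a$ to its packets for that phase and adds to $H_a$ the sets it receives in that phase. Packets of a phase it has not joined are ignored.

When $H_a=\mathcal V$, the agent *completes* the phase, and it joins the next one in the following round. It keeps sending and processing packets of phase $j$ until it joins phase $j+2$. A broadcast therefore contains at most two packets.

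If $D$ is known, the blocks of B2 can serve as phases. The sets $H_a$ then need not be sent, and one packet per round suffices.

In a *selection phase*, agents own records from a totally ordered set, and each forwards the $s$ smallest records it has seen. On completion, everyone knows the $s$ smallest records in the network, or all records if there are fewer. In particular, an agent can announce a vector in one phase.

**Step 2 (exact summation).** Fix an integer $Q\ge2$ and a prime $p\ge2I^2$. A *word* has $O(\log p)$ bits. Some agents hold a vector in $\mathbb F_p^m$, called a *token*. We repeatedly replace the tokens by fewer tokens with the same sum.

Given tokens $u_1,\dots,u_k$ and $c\in\mathbb F_p^k$, write $u(c)=\sum_jc_ju_j$. Let $e_j$ be the $j$th unit vector. A *coding phase* runs as follows.

- The holder of $u_j$ starts with the stored packet $(e_j,u_j)$. Other agents start with nothing.
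- An agent stores a received packet $(c,u(c))$ if $c$ is independent of the coefficient vectors it already stores. Let $\mathcal C_a$ be the span of the coefficient vectors stored by agent $a$.
- Agent $a$ broadcasts $(c_a,u(c_a))$. It draws $c_a$ uniformly from $\mathcal C_a$ on joining, and again whenever $\mathcal C_a$ has grown.

A *candidate* of agent $a$ is a pair of distinct coefficient vectors that it stores when it completes the coding phase. A candidate $\{c,c'\}$ is *live* for a subspace $S$ if $c,c'$ are independent modulo $S$.

---

**Algorithm 1: Coded summation**

**(S.1)** Select the $Q$ smallest labels of token holders. If only one is found, its holder announces the token and the algorithm stops. Otherwise, call the selected tokens $u_1,\dots,u_k$.

**(S.2)** Run a coding phase on $u_1,\dots,u_k$.

**(S.3)** Set $S=\{0\}$ and $s=\lceil2Q^2/k\rceil$. Repeat until a selection returns nothing:

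- (a) Every live candidate receives a fresh uniform priority in $\{1,\dots,I^6\}$.
- (b) Select the $s$ lexicographically smallest records (priority, owner, $c$, $c'$).
- (c) Every agent scans these records in order. A candidate that is still live is *accepted*, and its two vectors are added to the span $S$.

**(S.4)** Let $\{c_h,c_h'\}$, $h\le r$, be the accepted pairs. By a fixed rule, extend them to a basis with unit vectors $e_j$, $j\in R$. Solve

$$
\mathbf 1=\sum_{h\le r}(\lambda_hc_h+\lambda_h'c_h')+\sum_{j\in R}\mu_je_j. \tag{2}
$$

Replace $u_1,\dots,u_k$ by the tokens $\lambda_hu(c_h)+\lambda'_hu(c'_h)$, held by the owners of the pairs, and $\mu_ju_j$ for $j\in R$. An agent with several tokens adds them. Go to (S.1).

---

Zero vectors still count as tokens. By (2), step (S.4) preserves the sum. Since $|R|=k-2r$, it removes at least $r$ tokens.

**Theorem 1.** *Suppose B1 holds and between $1$ and $b$ agents hold a token. Algorithm 1 terminates almost surely, and every agent obtains the exact sum. Apart from $H_a$, a packet has at most $m+O(Q^2)$ words. The expected number of phases is*

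$$
O\!\left(\Big(\frac bQ+\log 2b\Big)\Big(1+\frac{\log I}{\log(2Q/\min\{b,Q\})}\Big)\right). \tag{3}
$$

*In particular, under B2 and with $Q=\lceil I^{3/2}\rceil$, a sum over all agents takes $O(D\log I)$ expected rounds.*

**Step 3 (tracking on several time scales).** By (3), sums with few terms are cheap. We therefore track recent changes of the gradient with small samples of agents, and correct them with larger samples at longer intervals.

Fix $\ell\ge0$, batch sizes $1\le b_l\le4I$ for $0\le l<\ell$, and a precision $\eta>0$. At iteration $n$, put $j=\lfloor n/2^\ell\rfloor$. Let $g_i[n]$ be $\nabla f_i(x[n])$ with each entry rounded to the nearest multiple of

$$
\gamma_j=\frac{\eta}{(2\ell+1)(j+1)\sqrt{m2^\ell}}.
$$

If $2^\ell$ divides $n$, set

$$
y[n]=\frac1I\sum_ig_i[n]. \tag{4}
$$

Otherwise, let $2^l$ be the largest power of two dividing $n$. We call $l$ the *level* of $n$. Draw a list $\mathcal B[n]$ of $b_l$ independent uniform labels, and set

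$$
y[n]=y[n-2^l]+\frac1{b_l}\sum_{i\in\mathcal B[n]}\big(g_i[n]-g_i[n-2^l]\big). \tag{5}
$$

After division by $\gamma_j$, both sums have integer entries. Algorithm 1 recovers them exactly if $p$ is the least prime above $\max\{2I^2,16I(\Gamma/\gamma_j+1)\}$. For the parameter rules below, a word then has $O(\log(Im(n+1)(1+\Gamma/\eta)))$ bits.

### B. The Coded NEXT algorithm

Agent $i$ may use any $C^1$ surrogate $\tilde f_i(\cdot\,;x)$ with the following property.

- **(F)** For every $x\in\mathcal K$, the gradient of $F-\tilde f_i(\cdot\,;x)$ is $\delta$-Lipschitz on $\mathcal K$.

---

**Algorithm 2: Coded NEXT**

For $n=0,1,\dots$, let $i=1+(n\bmod I)$.

**(S.1) Tracking.** If (5) applies, agent $i$ draws and announces $\mathcal B[n]$. The network computes $y[n]$ using Algorithm 1.

**(S.2) Local optimization.** With $x=x[n]$, agent $i$ forms

$$
\Phi_n(z)=\tilde f_i(z;x)+\big(y[n]-\nabla\tilde f_i(x;x)\big)^T(z-x)+\frac\tau2\|z-x\|^2+G(z).
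$$

It finds $z\in\mathcal K$ such that

$$
\Phi_n(z)\le\Phi_n(x),\qquad
\operatorname{dist}\big(0,\partial\Phi_n(z)+N_{\mathcal K}(z)\big)\le\delta\|z-x\|. \tag{6}
$$

**(S.3) Agreement.** Agent $i$ announces $x[n+1]=z$.

---

For $\tau>\delta$, a minimizer of $\Phi_n$ on $\mathcal K$ exists by (11) below, and it satisfies (6). As in [1], iterates are sent as real vectors, and we count one word per entry. If all agents use the same public surrogate and solver, each can compute $x[n+1]$ itself. All messages are then finite bit strings.

**Theorem 2.** *Suppose A, B1 and F hold. Put $\Lambda=\sum_{l<\ell}4^l/b_l$, and choose $\tau\ge6\delta\sqrt{1+\Lambda}$.*

*(a) [Convergence] We have*

$$
\sum_{n\ge1}\mathbb EJ(x[n])^2\le32\tau\Delta+66\eta^2. \tag{7}
$$

*Almost surely, $J(x[n])\to0$ and every limit point is stationary.*

*(b) [Consensus] Almost surely, the distance between the latest iterates held by any two agents tends to zero.*

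### C. Design of the free parameters

**On the surrogates.** If every $\nabla f_i$ is $L$-Lipschitz, linear surrogates satisfy A2 and F with $\delta=2L$. Step (S.2) is then a proximal gradient step.

The choice $\tilde f_i(\cdot\,;x)=f_i$ always satisfies F. In that case $\delta$ measures only how the costs differ, and it can be much smaller than $L$. The subproblem may be nonconvex, but (6) does not require a global solution.

**On the batches and the header.** We use two rules.

- **Rule 1.** Take $Q\ge\sqrt I\log_2I$, and set
$$\ell=\lceil\tfrac12\log_2I\rceil,\qquad b_l=\big\lceil4^l\,2^{\min\{l,\ell-l\}/2}\big\rceil,\qquad\tau=17\delta.$$
- **Rule 2.** Take $2\le Q\le I$, and set
$$\ell=\lceil\log_2(I/Q)\rceil,\qquad b_l=Q2^l,\qquad\tau=6\delta\sqrt{1+2I/Q^2}.$$

**Theorem 3.** *Suppose A, B2 and F hold, and take $\eta=\varepsilon$. Run $T=\lceil32\tau\Delta/\varepsilon^2\rceil+66$ iterations, and return a uniformly random iterate among $x[1],\dots,x[T]$. Under either rule, the output is $\varepsilon$-stationary.*

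*(a) Under Rule 1 with $Q=\lceil\sqrt I\log_2I\rceil$, broadcasts have at most $2m+O(I\log^2I)$ words. The expected number of rounds is*

$$
O\!\left(D\Big(\frac{\delta\Delta}{\varepsilon^2}+\sqrt I\Big)\right). \tag{8}
$$

*With $Q=\lceil I^{3/2}\rceil$, the header has $O(I^3)$ words, and $\log I$ replaces $\sqrt I$ in (8). The agents need not know $D$.*

*(b) Under Rule 2 with $D$ known, broadcasts have at most $m+O(Q^2)$ words. The expected number of rounds is*

$$
O\!\left(D\log^2I\,\Big[\Big(1+\frac{\sqrt I}Q\Big)\frac{\delta\Delta}{\varepsilon^2}+\frac IQ\Big]\right).
$$

*All implied constants are universal.*

Part (b) with $Q=2$ gives a polynomial bound using one vector and a constant number of further words per round.

## III. Lower Bounds

A method started at zero is *zero-respecting* if an agent may use a nonzero coordinate in a query or output only after learning that coordinate. It learns a coordinate when that entry is nonzero in one of its own gradients, or when it hears from an agent that has learned it. Message length and local computation are unrestricted. Algorithm 2 with linear surrogates solved exactly is such a method when $G=0$ and $\mathcal K=\mathbb R^m$.

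**Proposition 4.** *There are universal constants $c,c_0>0$ with the following property. Let $I\ge2$, $D\ge1$ and $m\ge\delta\Delta/\varepsilon^2\ge c_0$. There are a graph sequence satisfying B2 and an instance satisfying A on which every zero-respecting method needs at least $cD\delta\Delta/\varepsilon^2$ expected rounds to return an $\varepsilon$-stationary point. The instance has $G=0$, $\mathcal K=\mathbb R^m$ and $\delta/2$-Lipschitz local gradients.*

We next show that the logarithm in Theorem 1 cannot be removed. In a *linear scheme of width $w$* over a field $\mathbb F$, each agent broadcasts at most $w$ vectors per round. These vectors, and the agent's output, are linear combinations of its input and the vectors it has received. The coefficients and any side information may be random and arbitrarily complicated, but they do not depend on the input values. Algorithm 1 has width at most two.

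**Theorem 5.** *Fix $w\ge1$, and let $D\ge3$. Against every linear scheme of width $w$, over any field, there is an adversary satisfying B2 under which some agent cannot form the sum of all inputs during the first*

$$
D\big(\log_{4w+5}I-C_w\big)
$$

*rounds. The constant $C_w$ depends only on $w$.*

Thus, in the worst case, an amortized iteration of Coded NEXT is cheaper than one exact linear summation by a factor of order $\log I$.

## IV. Examples

**A moving bottleneck.** Split the agents into two halves. Connect each half as a star, join the two centers, and choose new centers every three rounds. Then $D=3$.

Only one link crosses between the halves. Doubly stochastic averaging therefore needs $\Omega(I)$ rounds to equalize them. A linear scheme of bounded width also needs $\Omega(I)$ rounds to collect all inputs at one agent. Coded NEXT uses $O(1)$ amortized rounds per iteration.

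**Target localization.** The localization costs of [1] are sums of terms $(\varphi_{it}-\|x_t-\omega_i\|^2)^2$ on a compact convex set, so Assumption A holds. The quartic part $\|x_t\|^4$ is common to all sensors and cancels in $f_i-F$. With $\tilde f_i=f_i$, it contributes nothing to $\delta$. Theorem 3 thus quantifies the communication saved by retaining the structure of the cost.

## V. Conclusions

With labeled agents and a nearly linear header, two blind vector broadcasts per round suffice to run a nonconvex surrogate method at a constant number of flooding times per iteration. Exact linear summation costs a logarithmic factor more.

We have not shown that the header size or the start-up term in (8) is optimal. The lower bounds apply to the classes defined in Section III. An agent may also need to store up to $\min\{Q,I\}$ coded vectors, and reducing this memory is a natural next question.

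## Appendix

### A. Preliminary results

**Lemma 6.** *The current phases of any two agents differ by at most one. If all agents have joined phase $j$ at the start of a flooding interval, all complete it by the end. Selection phases return the correct records.*

*Proof.* Completing phase $j+1$ requires every agent to have joined it. This proves the first claim.

Suppose some agent has not completed phase $j$ by the end of the interval. Then nobody has joined phase $j+2$, so all agents serve phase $j$ throughout the interval. Flooding gives $H_a=\mathcal V$ for all $a$, a contradiction.

Finally, by induction on rounds, agent $a$ holds the $s$ smallest records owned by members of $H_a$. ∎

Under B2, the first $j$ phases therefore end within $jD$ rounds.

**Lemma 7.** *Condition on the history before a coding phase with $k\ge2$ tokens. With probability at least $1/2$, the phase produces $\lfloor k/2\rfloor$ candidates whose vectors are jointly linearly independent.*

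*Proof.* For the analysis only, we maintain a subspace $S^*$, initially zero. We update it after the receptions of each round and before any new draws. While some agent stores two vectors independent modulo $S^*$, add both to $S^*$. After this update,

$$
\dim\big((\mathcal C_a+S^*)/S^*\big)\le1\quad\text{for every }a. \tag{9}
$$

This also holds for an agent that is just joining, since it stores at most one vector.

Call a draw *bad* if $c_a\in S^*$ although $\mathcal C_a\not\subseteq S^*$. Both spaces are fixed before the draw, so its conditional probability of being bad is at most $1/p$, whatever the adversary has done. Each agent draws from a nonzero space at most $k$ times. Hence a bad draw occurs with probability at most $Ik/p\le1/2$.

Suppose no draw is bad. By (9), immediately after a draw we have

$$
\mathcal C_a\subseteq\operatorname{span}(c_a)+S^*. \tag{10}
$$

Since $S^*$ only grows, (10) persists until $\mathcal C_a$ changes, and the agent then draws again. Thus (10) holds at every broadcast.

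We claim that $e_j\in\mathcal C_a+S^*$ whenever the holder of $u_j$ belongs to $H_a$. This is true on joining. If $a$ adds that holder to $H_a$ on hearing from $a'$, then induction and (10) give

$$
e_j\in\mathcal C_{a'}+S^*\subseteq\operatorname{span}(c_{a'})+S^*\subseteq\mathcal C_a+S^*.
$$

Here $\mathcal C_{a'}$ is taken at the broadcast and $\mathcal C_a$ after the reception. This proves the claim.

Consider the end of the first round in which some $H_a$ equals $\mathcal V$. The claim gives $\mathcal C_a+S^*=\mathbb F_p^k$, so (9) gives $\dim S^*\ge k-1$. By construction, $S^*$ has a basis made of pairs, each stored at a single agent. There are therefore $\lfloor k/2\rfloor$ pairs. No agent completed the phase in an earlier round, so all these pairs are candidates. ∎

### B. Proof of Theorem 1

Correctness follows from (2). A selection in (S.3) carries $s$ records of $O(k)$ words, and $sk=O(Q^2)$. All other packets have at most $m+O(Q)$ words.

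*Number of passes.* Suppose the event of Lemma 7 occurs, and put $\nu=\lfloor k/2\rfloor$. When (S.3) ends, no candidate is live. Each of the $\nu$ jointly independent pairs then has rank at most one modulo $S$. Hence

$$
2\nu\le\dim S+\nu=2r+\nu.
$$

It follows that $r\ge\lceil\nu/2\rceil\ge k/5$ for every $k\ge2$.

The number of tokens never increases. When there are $N\ge2$ tokens, a pass removes at least $\min\{N,Q\}/5$ of them with conditional probability at least $1/2$. The expected number of passes is therefore $O(b/Q+\log2b)$.

*Length of (S.3).* Disregard the first selection, which may overlap the coding phase. In each later selection, the set of live candidates is determined before any of its priorities is drawn. Let its size be $M\le I^3/2$.

With probability at least $7/8$, the priorities are distinct. Condition on this event, so that their order is uniform. If $M\le s$, no live candidate remains after the scan.

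Otherwise, let $M_j$ be the number of live candidates after $j$ records have been scanned. This number is nonincreasing, and scanned candidates are no longer live. The next record is therefore accepted with conditional probability at least $M_j/M$. At most $k/2$ records can be accepted, so

$$
\frac k2\ge\sum_{j<s}\frac{\mathbb EM_j}M\ge\frac{s\,\mathbb EM_s}M.
$$

By Markov's inequality, $M_s\le Mk/s$ with probability at least $1/2$.

Since $s/k\ge2Q/k$, each such selection divides the number of live candidates by at least $2Q/k$ with probability at least $7/16$. A pass thus takes $O(1+\log I/\log(2Q/k))$ phases in conditional expectation. Using $k\le\min\{b,Q\}$ and summing over passes gives (3). ∎

### C. Proof of Theorems 2 and 3

Fix $T$, and write

$$
d[n]=x[n+1]-x[n],\qquad \epsilon[n]=y[n]-\nabla F(x[n]),\qquad A_T=\sum_{n<T}\mathbb E\|d[n]\|^2.
$$

**Descent.** Put $x=x[n]$ and $\psi=F-\tilde f_i(\cdot\,;x)$. Then $y[n]-\nabla\tilde f_i(x;x)=\epsilon[n]+\nabla\psi(x)$. The descent lemma for $\psi$ gives, for $z\in\mathcal K$,

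$$
U(z)-U(x)\le\Phi_n(z)-\Phi_n(x)-\epsilon[n]^T(z-x)-\frac{\tau-\delta}2\|z-x\|^2. \tag{11}
$$

Since $U$ is bounded below, $\Phi_n$ is coercive on $\mathcal K$. Using (6), $\tau\ge6\delta$, and $|\epsilon^Td|\le\tau\|d\|^2/8+2\|\epsilon\|^2/\tau$, we obtain

$$
U(x[n+1])\le U(x[n])-\frac\tau4\|d[n]\|^2+\frac2\tau\|\epsilon[n]\|^2. \tag{12}
$$

The errors $\epsilon[n]$ are bounded by A3. Hence (12) and A4 show that $A_T$ is finite.

**Tracking error.** For an index $t$ of level $l<\ell$, define

$$
\xi[t]=\frac1{b_l}\sum_{i\in\mathcal B[t]}\Big(\nabla(f_i-F)(x[t])-\nabla(f_i-F)(x[t-2^l])\Big).
$$

The batch is drawn after $x[t]$ is fixed. The $\xi[t]$ are therefore martingale differences. By A2 and the Cauchy–Schwarz inequality,

$$
\mathbb E\|\xi[t]\|^2\le\frac{\delta^22^l}{b_l}\sum_{v=t-2^l}^{t-1}\mathbb E\|d[v]\|^2. \tag{13}
$$

Unroll (5) back to a multiple of $2^\ell$. This writes $\epsilon[n]$ as a rounding error $\rho[n]$ plus at most $\ell$ terms $\xi[t]$. A term of level $l$ appears exactly when $t\le n<t+2^l$, so it appears for $2^l$ values of $n$. At a fixed level, the summation intervals in (13) are disjoint.

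With $j=\lfloor n/2^\ell\rfloor$, the rounding error satisfies

$$
\|\rho[n]\|\le(2\ell+1)\frac{\gamma_j\sqrt m}2=\frac{\eta}{2(j+1)2^{\ell/2}}.
$$

Thus $\sum_n\|\rho[n]\|^2\le\eta^2/2$. Orthogonality of martingale differences now gives

$$
\sum_{n<T}\mathbb E\|\epsilon[n]\|^2\le2\delta^2\Lambda A_T+\eta^2\le\frac{\tau^2}{18}A_T+\eta^2. \tag{14}
$$

**Proof of Theorem 2.** Sum (12) and use (14). Since $1/4-1/9\ge1/8$,

$$
\tau^2A_T\le8\tau\Delta+16\eta^2. \tag{15}
$$

By (6), there is $v\in\partial G(x[n+1])+N_{\mathcal K}(x[n+1])$ with

$$
\big\|\nabla F(x[n+1])+v+\nabla\psi(x[n])-\nabla\psi(x[n+1])+\epsilon[n]+\tau d[n]\big\|\le\delta\|d[n]\|.
$$

Consequently,

$$
J(x[n+1])\le(\tau+2\delta)\|d[n]\|+\|\epsilon[n]\|\le\tfrac43\tau\|d[n]\|+\|\epsilon[n]\|.
$$

Squaring and using (14) and (15),

$$
\sum_{n=1}^T\mathbb EJ(x[n])^2\le4\tau^2A_T+2\eta^2\le32\tau\Delta+66\eta^2.
$$

Letting $T\to\infty$ proves (7), and hence $J(x[n])\to0$ almost surely. Limit points are stationary because $\nabla F$ is continuous and $\partial G+N_{\mathcal K}$ has closed graph.

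By Lemma 6, the latest iterates of two agents are equal or consecutive. By (15), $d[n]\to0$ almost surely. This proves (b). ∎

**Proof of Theorem 3.** Rule 1 gives $\Lambda\le2/(1-2^{-1/2})<7$, and Rule 2 gives $\Lambda\le2^\ell/Q\le2I/Q^2$. Both rules satisfy the hypothesis of Theorem 2, so (7) shows that the output is $\varepsilon$-stationary.

By Lemma 6, it remains to count phases. Announcing the iterates and the random output index takes $T+1$ phases. Announcing a batch takes $\lceil b_l/Q^2\rceil$ phases, which is absorbed in (3). Level $l$ occurs at most $T/2^l$ times, and (4) occurs at most $1+T/2^\ell$ times.

*Rule 1.* We use $b_l\le8^l$, $Q\ge\sqrt I\log_2I$ and $\sqrt I\le2^\ell<2\sqrt I$.

If $b_l\le\sqrt Q$, the second factor in (3) is bounded. A sum at such a level costs $O(l+1)$ phases. Together these levels cost $O(T\sum_l(l+1)2^{-l})=O(T)$.

If $b_l>\sqrt Q$, then $2^l\ge I^{1/12}$. A sum at such a level costs $O(b_l/\sqrt I+\log^2I)$ phases. Since $b_l/2^l\le2\cdot2^{(l+\ell)/2}$, these levels together cost

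$$
O\Big(T\sum_{l<\ell}\frac{2^{(l+\ell)/2}}{\sqrt I}+T\,\frac{\log^2I}{I^{1/12}}\Big)=O(T).
$$

A full sum costs $O(\sqrt I+\log^2I)=O(\sqrt I)$ phases. All full sums after the first therefore cost $O(T)$. The first costs $O(\sqrt I)$, or $O(\log I)$ when $Q=\lceil I^{3/2}\rceil$. The sets $H_a$ add $I$ bits per packet, which fits within the stated headers. This proves (a).

*Rule 2.* A sum at level $l$ costs $O((2^l+\log I)\log I)$ phases. The same bound with $l=\ell$ holds for a full sum. Summing over levels gives $O(T\log^2I+(I/Q)\log I)$ phases. Since $T=O(1+(1+\sqrt I/Q)\delta\Delta/\varepsilon^2)$, part (b) follows. ∎

### D. Proof of Proposition 4

We use the function of Carmon, Duchi, Hinder and Sidford [24]. Let $\Psi(t)=0$ for $t\le1/2$ and $\Psi(t)=\exp(1-(2t-1)^{-2})$ otherwise. Let $\Theta(t)=\sqrt e\int_{-\infty}^te^{-v^2/2}dv$. Put $h=\sum_{j=1}^Nh_j$, where $h_1=-\Psi(1)\Theta(x_1)$ and

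$$
h_j=\Psi(-x_{j-1})\Theta(-x_j)-\Psi(x_{j-1})\Theta(x_j)\qquad(j\ge2).
$$

It is shown in [24] that $h(0)-\inf h\le12N$, and that $\|\nabla h(x)\|>1$ whenever $x_N=0$. The functions $\Psi,\Theta$ and their first two derivatives are bounded. The sums $h^{\rm odd}$ and $h^{\rm even}$ over odd and even $j$ therefore have bounded gradients that are $L_0$-Lipschitz, for a universal $L_0\ge1$.

Set $\sigma=12\varepsilon L_0/\delta$ and $N=\lfloor\delta\Delta/(288L_0\varepsilon^2)\rfloor$. Choose two disjoint groups of $\lceil I/3\rceil$ agents. Each member of the first group receives the cost

$$
\frac I{\lceil I/3\rceil}\,2\varepsilon\sigma\,h^{\rm odd}(x/\sigma).
$$

Each member of the second receives the same expression with $h^{\rm even}$. All other costs are zero.

Then $F(x)=2\varepsilon\sigma h(x/\sigma)$, each $\nabla f_i$ is $\delta/2$-Lipschitz, and Assumption A holds with $x[0]=0$. Moreover, $\|\nabla F(x)\|>2\varepsilon$ whenever $x_N=0$.

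Let the graph be complete in the last round of each block and empty otherwise. For $j\ge2$, at a point with $x_j=0$, only $h_j$ can have a nonzero $j$th partial derivative, and only if $x_{j-1}\ne0$. Each new coordinate therefore requires a further transmission between the groups. No agent learns coordinate $N$ in fewer than $(N-1)D$ rounds.

An $\varepsilon$-stationary output must have $x_N\ne0$ with probability at least $3/4$. Its expected round count is thus at least $3(N-1)D/4$. ∎

### E. Proof of Theorem 5

Put $s=2w+2$ and $g=2s+1=4w+5$.

**Lemma 8.** *For every $s$-subset $A\subset\{1,\dots,g\}$, let $W_A\subseteq\mathbb F^g$ be a subspace of dimension at most $w$ whose vectors vanish on $A$. Then there are disjoint $s$-subsets $A,A'$ with $\mathbf 1\notin W_A+W_{A'}$.*

*Proof.* Call $z\notin A$ *free for $A$* if some vector of $W_A+\operatorname{span}(\mathbf 1)$ is nonzero at $z$ and vanishes on $A^c\setminus\{z\}$. Such vectors for different $z$ are independent. At most $w+1$ of the $2w+3$ elements of $A^c$ are therefore free.

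Choose a uniformly random partition into $A$, $A'$ and $\{z\}$, with $|A|=|A'|=s$. The probability that $z$ is free for $A$ or for $A'$ is at most $(2w+2)/(2w+3)<1$. Fix a partition in which it is free for neither.

Suppose $\mathbf 1=v+v'$ with $v\in W_A$ and $v'\in W_{A'}$. Then $v'=\mathbf 1-v$ lies in $W_A+\operatorname{span}(\mathbf 1)$ and vanishes on $A'=A^c\setminus\{z\}$. Hence $v'_z=0$. By symmetry $v_z=0$, contradicting $v_z+v'_z=1$. ∎

**The network.** Take a complete $g$-ary tree of height $h$. Assign one agent, a *source*, to each leaf. For every internal vertex $v$ and every $s$-subset $A$ of its children, assign a separate *relay* $(v,A)$. One more agent is the *hub*. The $I$ agents suffice for a height $h\ge\log_gI-C_w$. (For small $I$, the theorem is vacuous.)

The *team* of a vertex consists of the sources and relays assigned to its subtree, including those assigned to the vertex itself. In block $j=1,\dots,h$, the adversary uses three rounds and leaves the others empty.

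1. For every $v$ of height $j$, relay $(v,A)$ hears the teams of all children outside $A$. The hub hears all agents outside the teams of vertices of height $j-1$.
2. After seeing the messages, the adversary chooses disjoint $A,A'$ for each such $v$. The hub hears the relays $(v,A)$ and $(v,A')$.
3. Everyone hears the hub.

Every child lies outside $A$ or outside $A'$. Hence every agent reaches the hub in the first two rounds, and the block is flooding. After block $h$, use complete graphs.

**The invariant.** Represent each linear combination of inputs by its coefficient vector in $\mathbb F^I$. We claim that the adversary can maintain the following property after block $j$:

> For each vertex $v$ of height $j$, there is a linear functional $\phi_v$ with $\phi_v(\mathbf 1)=1$ that vanishes on all vectors known to agents outside the team of $v$.

For $j=0$, take the coordinate of the source.

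For the inductive step, fix $v$ of height $j$, and number its children $1,\dots,g$. The map $\pi=(\phi_1,\dots,\phi_g)$ sends $\mathbf 1\in\mathbb F^I$ to $\mathbf 1\in\mathbb F^g$.

Let $W_A$ be spanned by the images under $\pi$ of the vectors that relay $(v,A)$ broadcasts in the second round. For a child $c\in A$, both this relay and everyone it heard in the first round lie outside the team of $c$. Thus the vectors of $W_A$ vanish on $A$.

Choose $A,A'$ by Lemma 8. There is a functional $\chi$ that vanishes on $W_A+W_{A'}$ and has $\chi(\mathbf 1)=1$. Set $\phi_v=\chi\circ\pi$.

Before the block, all vectors known outside the team of $v$ lie in $\ker\pi$. During the block, only two kinds of vectors leave that team:

- the first-round broadcasts of the relays assigned to $v$, which lie in $\ker\pi$;
- the second-round broadcasts of the two chosen relays, whose images lie in $W_A+W_{A'}$.

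The functional $\phi_v$ vanishes on both kinds, so the invariant holds.

After $h$ blocks, the functional of the root vanishes on everything the hub knows, but not on $\mathbf 1$. The hub therefore cannot form the sum within $hD$ rounds. ∎
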